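# Independent Component Analysis without the model: minimax rates for the least dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) seeks the rotation that minimizes a measure of dependence. We study its precision when no rotation is assumed to give independent components. The density is bounded, compactly supported in $\mathbb R^d$ with $d\ge2$ fixed, and of known Besov regularity $s$. For the $L_2$ factorization measure, under a quadratic growth condition at the minimum, the minimax rate for the minimizing rotation is $(\log n/n^2)^{s/(4s+1)}$ if $s<1$, $n^{-(4s-2)/(4s+1)}$ if $1\le s\le 5/4$, and $n^{-1/2}$ beyond. These rates do not depend on $d$, although the contrast itself can be estimated at the parametric rate only when $s\ge d/4$. The minimax regret is also found, with no growth condition. Finally, we consider contrasts $\int\Phi(f,f^\star)$ with $\Phi$ locally Hölder and $\partial_1^2\Phi$ continuous on the open quadrant. Their regret decays with an exponent independent of $d$ if and only if $\Phi$ is a Bregman divergence.

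## 1. Introduction

Recorded signals are seldom exact mixtures of independent sources. The definition of ICA in Comon (1994) does not require them to be. It asks for the linear coordinates that make a measure of dependence as small as possible. These *least dependent components* (Stögbauer et al., 2004) are the target of a contrast method whether the ICA model is true or not. We ask how accurately they can be estimated.

Let $X$ have density $f$ on $\mathbb R^d$. For an orthogonal matrix $W$, let $f_W$ be the density of $WX$ and $f_W^\star$ the product of its marginals. The factorization measure is
$$K_f(W)=\int (f_W-f_W^\star)^2 .$$
It goes back to Rosenblatt (1975), and is the contrast behind the wavelet ICA of Barbedor (2005, 2006).

### Estimation of the contrast

Barbedor (2006) treats $K_f(W)$, for fixed $W$, as a quadratic functional in the line of Bickel and Ritov (1988). For regularity $s$ he obtains the root mean squared error $n^{-4s/(4s+d)}\vee n^{-1/2}$. Over a Besov ball this cannot be improved (see the remark after Proposition 5.3). It suggests that an exact contrast needs about $d/4$ derivatives to be used at the parametric rate.

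### Estimation of the minimizer

The minimizer behaves differently. For bounded, compactly supported densities in a ball of $B_{s2\infty}$, with $s$ known, we prove the following.

- If $K_f$ grows at least quadratically away from its minimizer, the minimax rate for the minimizer has three regimes, with elbows at $s=1$ and $s=5/4$ in every dimension. It is parametric exactly when $s\ge5/4$.
- With no growth condition, the minimax order of the regret $K_f(\hat W)-\min K_f$ is $n^{-1/2}\vee(\log n/n^2)^{2s/(4s+1)}$.
- Under the regularity conditions on $\Phi$ in Theorem 3.2, Bregman divergences are the only contrasts $\int\Phi(f_W,f_W^\star)$ whose regret escapes the curse of dimensionality. Mutual information escapes it too. The squared Hellinger distance does not, nor does $\int|f_W-f_W^\star|^p$ for $p>1$, $p\ne2$.

The dimension is fixed throughout, and constants depend on it. For non-quadratic contrasts we do not determine the exact exponent.

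### Earlier work

When the ICA model is true, root-$n$ estimation of the mixing matrix is established in Samarov and Tsybakov (2004) and Chen and Bickel (2005, 2006). Auddy and Yuan (2023) give minimax rates in high dimension. Smoothness of the sources is not needed for root-$n$ consistency there, so the slower rates found here are a cost of misspecification.

Outside the model, Samworth and Yuan (2012) study the projection of a distribution on the log-concave ICA model and obtain consistency. Mesters and Zwiernik (2022) replace independence by restrictions on moments or cumulants. Contrasts built from finitely many cumulants or from a fixed kernel fall under ordinary M-estimation, but they define other targets. The closest problem is projection pursuit, where Hall (1988, 1989) obtained root-$n$ estimates of the best direction under smoothness conditions. We know of no earlier minimax rate for the minimizer of a density-based ICA contrast outside the model.

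Several tools are borrowed.

- The sample split is that of Barbedor (2006).
- Truncating the levels of a higher-order U-statistic comes from Kerkyacharian and Picard (1996) and Robins et al. (2008).
- The localization argument is in the spirit of Kim and Pollard (1990).
- Priors with random signs are classical (Bickel and Ritov, 1988; Birgé and Massart, 1995). A logarithmic price for an unknown rotation appears in density estimation in Lepski and Rebelles (2020).
- It is well known that a Bregman divergence is linear in the data density, up to a term that does not affect minimization (Basu et al., 1998; Jana and Basu, 2019). The new part of Theorem 3.2 is its lower bound.

Section 2 fixes notation. Section 3 defines the estimator and states the theorems. Sections 4 and 5 contain the upper and lower bounds, and the longer computations are in two appendices.

## 2. Notations

- *Matrices.* $\mathcal O$ is the orthogonal group of $\mathbb R^d$, $d\ge2$, and $|\cdot|$ is the Euclidean or Frobenius norm. $\mathcal U$ is the set of matrices at distance less than $1/2$ from $\mathcal O$. The rows of $W$ are $w_1,\dots,w_d$. Superscripts denote coordinates. Since $K_f(\Pi W)=K_f(W)$ for every signed permutation matrix $\Pi$, errors are measured by
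$$\rho(W,W')=\min_\Pi|W-\Pi W'| .$$

- *Marginals.* For an integrable function $g$, we write $g_W$ and $g_w$ for the densities of the images of $g\,dx$ under $x\mapsto Wx$ and $x\mapsto w\cdot x$. Thus $f_W^\star(y)=\prod_\ell f_{w_\ell}(y^\ell)$.

- *Besov spaces.* With $\mathcal Fg(t)=\int e^{it\cdot x}g(x)\,dx$, put
$$\|g\|_{s2\infty}=\|g\|_2+\sup_{R\ge1}R^s\Big(\int_{|t|\ge R}|\mathcal Fg|^2\Big)^{1/2}.$$
This norm is rotation invariant, and equivalent to the usual norms of $B_{s2\infty}$ defined by wavelets or by differences (Triebel, 1992; Meyer, 1990).

- *Classes.* $\mathcal D(s,L)$ is the set of densities supported in the unit ball with $\|f\|_\infty\le L$ and $\|f\|_{s2\infty}\le L$. The regret is $R_f(W)=K_f(W)-\min_{\mathcal O}K_f$. The subclass $\mathcal D(s,L,\kappa)$ consists of those $f$ for which some $W_f\in\mathcal O$ satisfies
$$K_f(W)-K_f(W_f)\ge\kappa\,\rho(W,W_f)^2\qquad\text{for all }W\in\mathcal O. \tag{2.1}$$
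The value $K_f(W_f)$ is not assumed to be zero or small.

- *Sample and constants.* $X_1,\dots,X_n$ are independent with law $P=f\,dx$, and $n$ is large enough. We write $\|Y\|_{(p)}=(E|Y|^p)^{1/p}$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the member of the class.

## 3. Estimating the least dependent components

### The contrast up to a constant

For a non-empty set $\Lambda\subset\{1,\dots,d\}$, let
$$T^\Lambda(W)=E\prod_{\ell\in\Lambda}f_{w_\ell}(w_\ell\cdot X).$$
In particular $T^{\{\ell\}}(W)=\|f_{w_\ell}\|_2^2$. Expanding the square gives
$$K_f(W)=\|f\|_2^2-2\,T^{\{1,\dots,d\}}(W)+\prod_{\ell=1}^dT^{\{\ell\}}(W). \tag{3.1}$$
The first term does not depend on $W$, so it need not be estimated.

### Estimator under consideration

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define kernels on $\mathbb R$ by
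$$\mathcal Fk_0=\chi,\qquad \mathcal Fk_j(t)=\chi(2^{-j}t)-\chi(2^{1-j}t)\quad(j\ge1).$$
They are translation invariant analogues of the projections on wavelet levels. Let $N=2^J$ be the largest power of two not exceeding
$$(n^2/\log n)^{1/(4s+1)}\ \text{ if }s<1,\qquad n^{2/(4s+1)}\ \text{ if }s\ge1. \tag{3.2}$$
For a vector of levels $\mathbf j=(j^\ell)_{\ell\in\Lambda}$, write $|\mathbf j|=\sum j^\ell$, $j_*=\max j^\ell$ and $N_\ell=2^{j^\ell}$. We keep only the levels in
$$\mathcal J=\{\mathbf j:\ 5j_*+3|\mathbf j|\le8J\}.$$

Split the sample into $d+1$ blocks of size $m=\lfloor n/(d+1)\rfloor$, with empirical measures $P_0,\dots,P_d$. Put
$$H_{\mathbf j}=\prod_{\ell\in\Lambda}k_{j^\ell}\big(w_\ell\cdot(x_0-x_\ell)\big),\qquad
\hat T^\Lambda(W)=\sum_{\mathbf j\in\mathcal J}\int H_{\mathbf j}\;P_0(dx_0)\prod_{\ell\in\Lambda}P_\ell(dx_\ell),$$
$$\hat K=-2\,\hat T^{\{1,\dots,d\}}+\prod_{\ell=1}^d\hat T^{\{\ell\}} .$$
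The estimator $\hat W$ is any measurable minimizer of $\hat K$ on $\mathcal O$.

### Bias variance trade-off

Informally, truncation at frequency $N$ leaves a bias $N^{-2s}$ and a second-order noise $\sqrt N/n$. Both vary with $W$ on the scale $1/N$.

When $s<1$, the minimizer cannot be located within that scale. The noise is then maximized over many directions, which costs $\sqrt{\log n}$, and the error in $W$ is the square root of the error in the contrast.

When $s>1$, the error in $W$ is that of the gradient, $N^{1-2s}+N^{3/2}/n+n^{-1/2}$. This can be made parametric as soon as $s\ge5/4$.

The resulting rates are the following.

| | $s\le\frac14$ | $\frac14<s<1$ | $1\le s\le\frac54$ | $s\ge\frac54$ |
|---|---|---|---|---|
| rotation, $\delta_n$ | $\big(\frac{\log n}{n^2}\big)^{\frac s{4s+1}}$ | $\big(\frac{\log n}{n^2}\big)^{\frac s{4s+1}}$ | $n^{-\frac{4s-2}{4s+1}}$ | $n^{-1/2}$ |
| regret, $r_n$ | $\big(\frac{\log n}{n^2}\big)^{\frac{2s}{4s+1}}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

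**Theorem 3.1 (Minimax rates in the class $B_{s2\infty}$).** *Let $d\ge2$ and $s,L,\kappa>0$. Then*
$$\sup_{f\in\mathcal D(s,L,\kappa)}E\,\rho(\hat W,W_f)\le C\delta_n,\qquad \sup_{f\in\mathcal D(s,L)}E\,R_f(\hat W)\le Cr_n .$$
*There are $L_0,\kappa_0>0$, depending only on $d$ and $s$, such that for $L\ge L_0$ and $\kappa\le\kappa_0$, every estimator $\tilde W$ with values in $\mathcal O$ satisfies*
$$\sup_{f\in\mathcal D(s,L,\kappa)}E\,\rho(\tilde W,W_f)\ge c\,\delta_n,\qquad \sup_{f\in\mathcal D(s,L)}E\,R_f(\tilde W)\ge c\,r_n .$$

**Proof.** The upper bounds are Proposition 4.2. The lower bounds are Propositions 5.1 and 5.2. $\square$

### Other contrasts

Let $\Phi\ge0$ be defined on $[0,\infty)^2$, vanish on the diagonal, and be Hölder of order $\gamma\in(0,1]$ on bounded sets. Put $K_f^\Phi(W)=\int\Phi(f_W,f_W^\star)$, and let
$$\mathcal R_n(\Phi)=\inf_{\tilde W}\sup_{f\in\mathcal D(s,L)}E\Big[K^\Phi_f(\tilde W)-\inf_{\mathcal O}K^\Phi_f\Big].$$
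We call $\Phi$ a Bregman divergence if, for some differentiable $\phi$,
$$\Phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)\qquad(a,b>0).$$

**Theorem 3.2 (Contrasts free of the curse of dimensionality).** *Let $\Phi$ be as above and $s>0$.*

*(a) If $\Phi$ is a Bregman divergence, then $\mathcal R_n(\Phi)\le C(\log n/n)^{\gamma s/(2s+1)}$ for every $d$ and $L$. The same bound holds for mutual information, with any $\gamma<1$.*

*(b) Suppose that $\partial_1^2\Phi$ exists and is continuous near two points $(a,b_1)$ and $(a,b_2)$ of $(0,\infty)^2$, and takes different values at them. If $d>1+2s(2/\gamma-1)$ and $L\ge L_0(\Phi,d,s)$, then $\mathcal R_n(\Phi)\ge c\,n^{-4s/(4s+d)}$.*

*(c) Suppose that $\partial_1^2\Phi$ exists and is continuous on $(0,\infty)^2$. There is an exponent $e>0$ such that $\mathcal R_n(\Phi)=O(n^{-e})$ for all $d$ and $L$ if and only if $\Phi$ is a Bregman divergence.*

**Proof.** Parts (a) and (b) are Propositions 4.3 and 5.3. In (c), sufficiency follows from (a).

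Conversely, if $e$ exists, then (b) applied with large $d$ shows that $\partial_1^2\Phi(a,b)$ does not depend on $b$. With $\phi=\Phi(\cdot,1)$, this gives
$$\Phi(a,b)=\phi(a)+a\,\phi_1(b)+\phi_0(b). \tag{3.3}$$
The function $\Phi(\cdot,b)$ attains its minimum $0$ at $a=b$. Hence $\phi_1(b)=-\phi'(b)$ and $\phi_0(b)=b\phi'(b)-\phi(b)$, which is the Bregman form. $\square$

Part (b) applies to $|a-b|^p$ with $p>1$, $p\neq2$, as soon as $d>1+2s$. It applies to $(\sqrt a-\sqrt b)^2$ as soon as $d>1+6s$.

## 4. Risk upper bounds

Fix $W_0\in\mathcal O$. For a function $Z$ on $\mathcal O$, let $\|Z\|_\infty$ be its supremum norm and let
$$[Z]=[Z]_{W_0}=\sup_{W\in\mathcal O}\frac{|Z(W)-Z(W_0)|}{\delta_n+|W-W_0|}.$$
Put $e_n=\sqrt N/n$. From (3.2),
$$\begin{aligned}
s<1:&\qquad N^{-2s}\asymp e_n\sqrt{\log n}\asymp\delta_n^2,\qquad n^{-1/2}\le\delta_n^{2-s};\\
s\ge1:&\qquad N^{1-2s}\asymp Ne_n\le C\delta_n .
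\end{aligned}\tag{4.1}$$
The inequality $n^{-1/2}\le\delta_n^{2-s}$ follows from $(2s-1)^2\ge0$.

**Proposition 4.1 (Uniform and local error in the contrast).** *Let $Z=\hat K-K_f+\|f\|_2^2$. Uniformly in $f\in\mathcal D(s,L)$ and $W_0\in\mathcal O$,*
$$E\|Z\|_\infty\le Cr_n,\qquad E[Z]\le C\delta_n .$$

**Proof.** Put $Z^\Lambda=\hat T^\Lambda-T^\Lambda$. We first show that, for every fixed $p$,
$$\big\|\,\|Z^\Lambda\|_\infty\big\|_{(p)}\le Cr_n,\qquad \big\|[Z^\Lambda]\big\|_{(p)}\le C\delta_n. \tag{4.2}$$

For $S\subset\{0\}\cup\Lambda$, let $Z_{\mathbf j,S}(W)$ be the integral of $H_{\mathbf j}$ in which $x_\ell$ is integrated against $P_\ell-P$ if $\ell\in S$, and against $P$ otherwise. Since $\sum_jk_j*f_w=f_w$ in $L_2$, we have $T^\Lambda=\sum_{\mathbf j}Z_{\mathbf j,\emptyset}$. Therefore
$$Z^\Lambda=\sum_{\mathbf j\in\mathcal J}\sum_{|S|=1}Z_{\mathbf j,S}+\sum_{\mathbf j\in\mathcal J}\sum_{|S|\ge2}Z_{\mathbf j,S}-\sum_{\mathbf j\notin\mathcal J}Z_{\mathbf j,\emptyset}=:Z_1+Z_2-B .$$
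Proposition 6.1 bounds each summand and its derivatives. We apply Lemma 7.4 to each summand, with $M=2^{j_*}$.

Let $c_*$ be the exponent in Proposition 6.1. Choose $0<\beta<\min(s,1,c_*/4)$, and assume without loss that $p\ge2d^2/\beta$. Since $N\le n^2$ and $\#\mathcal J\le C\log^dn$, the remainders in that proposition satisfy
$$\#\mathcal J\cdot N^\beta e_nn^{-c_*}\le Ce_n. \tag{4.3}$$

*Supremum norm.* Lemma 7.4(a) and (4.3) give
$$\big\|\,\|Z_1\|_\infty\big\|_{(p)}\le Cn^{-1/2}\sum_{\mathbf j}2^{\beta j_*-s|\mathbf j|}+Ce_n\le C(n^{-1/2}+e_n).$$
For $Z_2$ we use the same lemma with the moment of order $\log n$, for which $M^{d^2/\log n}\le C$:
$$\big\|\,\|Z_2\|_\infty\big\|_{(p)}\le \frac Cn\sum_{j\le J}\sqrt{(2^j+\log n)\log n}+Ce_n\le Ce_n\sqrt{\log n}.$$
By Lemma 7.2(b), $\|B\|_\infty\le CN^{-2s}$. This proves the first bound in (4.2).

*Local error when $s\ge1$.* Use the first term of the minimum in Lemma 7.4(b). With Lemma 7.2(b) and (4.3),
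$$\big\|[Z_1]\big\|_{(p)}\le Cn^{-1/2}\sum_{j\le J}2^{(1-s)j}+CNe_n,\qquad \big\|[Z_2]\big\|_{(p)}\le CNe_n,\qquad [B]\le CN^{1-2s}.$$
The sum is bounded if $s>1$. If $s=1$ it is $O(\log n)$, and $\delta_n=n^{-2/5}$. By (4.1), all three bounds are $O(\delta_n)$.

*Local error when $s<1$.* We have $[Z_2-B]\le2\|Z_2-B\|_\infty/\delta_n$, whose $p$-th moment norm is $O(\delta_n)$ by (4.1). Since $\beta<s<1$,
$$\sum_{j\ge0}2^{-sj}\min\{2^j\delta_n,(2^j\delta_n)^\beta\}\le C\delta_n^s. \tag{4.4}$$
Lemma 7.4(b) and (4.3) now give
$$\big\|[Z_1]\big\|_{(p)}\le Cn^{-1/2}\delta_n^{s-1}+Ce_n/\delta_n\le C\delta_n .$$
This completes (4.2).

*The product in (3.1).* Proposition 6.1(a) and Lemma 7.4(b), with (4.4) when $s<1$, give
$$\|T^{\{\ell\}}\|_\infty\le C,\qquad [T^{\{\ell\}}]\le C\delta_n^{(s\wedge1)-1}.$$
Expand $\prod_\ell(T^{\{\ell\}}+Z^{\{\ell\}})-\prod_\ell T^{\{\ell\}}$. Every term contains a factor $Z^{\{\ell\}}$. Apply the rule $[FG]\le\|F\|_\infty[G]+[F]\|G\|_\infty$, Hölder's inequality and (4.2). The expected supremum norm of each term is $O(r_n)$, and its expected seminorm is
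$$O\big(\delta_n+r_n\delta_n^{(s\wedge1)-1}\big)=O(\delta_n)$$
by (4.1). $\square$

**Proposition 4.2 (Risk upper bound for $\hat W$).** *The upper bounds of Theorem 3.1 hold.*

**Proof.** Since $\hat W$ minimizes $\hat K$, every $W_0\in\mathcal O$ satisfies
$$K_f(\hat W)-K_f(W_0)\le Z(W_0)-Z(\hat W).$$
Hence $R_f(\hat W)\le2\|Z\|_\infty$.

Under (2.1), let $W_0$ be the matrix $\Pi W_f$ nearest to $\hat W$, and write $\hat\rho=\rho(\hat W,W_f)$. Then $\kappa\hat\rho^2\le[Z]_{W_0}(\delta_n+\hat\rho)$, so
$$\hat\rho\le\delta_n+\frac2\kappa\sum_\Pi[Z]_{\Pi W_f}.$$
Take expectations and apply Proposition 4.1. $\square$

**Proposition 4.3 (Risk upper bound for Bregman contrasts).** *Theorem 3.2(a) holds.*

**Proof.** A Bregman divergence has the form (3.3) with first term $\Phi(a,1)$. By continuity this form extends to $[0,\infty)^2$. Evaluating it at $a=0$ and $a=1$ shows that $\phi_0$ and $\phi_1$ are $\gamma$-Hölder on bounded sets. Let $Q=[-1,1]^d$. Up to a term that does not depend on $W$,
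$$K_f^\Phi(W)=E\,\phi_1\big(f_W^\star(WX)\big)+\int_Q\phi_0(f_W^\star). \tag{4.5}$$

From the first half of the sample, estimate $f_w$ with the kernel $\sum_{j\le J'}k_j$, where $2^{J'}\asymp(n/\log n)^{1/(2s+1)}$. Clip the estimate to $[0,C]$, where $C$ bounds all marginals in the class, and call it $\tilde f_w$.

The bias is $O(2^{-sJ'})$ in $L_2$ by Lemma 7.1. The kernel estimate is Lipschitz in $(w,t)$, with a constant polynomial in $n$. Bernstein's inequality on a net of polynomial size therefore gives, with probability at least $1-1/n$,
$$\sup_{|w|=1}\|\tilde f_w-f_w\|_{L_2[-1,1]}\le Ch_n,\qquad h_n=(\log n/n)^{s/(2s+1)}.$$
On this event, replacing the marginals by their estimates changes (4.5) by $O(h_n^\gamma)$, uniformly in $W$.

Next replace the expectation in (4.5) by an average over the second half of the sample. The summands are bounded, and Hölder in $W$ with a polynomial constant. By Hoeffding's inequality on a net, the additional uniform error is $O(\sqrt{\log n/n})$ with probability at least $1-1/n$. A minimizer of the resulting criterion has expected regret $O(h_n^\gamma)$.

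Mutual information equals $\int f\log f-\sum_\ell\int f_{w_\ell}\log f_{w_\ell}$. The function $t\log t$ is $\gamma$-Hölder on bounded sets for every $\gamma<1$, so the same substitution applies. $\square$

### Implementation issues

One evaluation of $\hat K$ requires $d(J+1)$ univariate kernel estimates at $m$ points, followed by $O(n\log^dn)$ operations. No array of size $2^{Jd}$ is formed. We make no claim about the cost of global minimization over $\mathcal O$.

The resolution depends on $s$. Since the classes are nested, the choice $N\asymp n^{1/3}$ serves for all $s\ge5/4$. The rotations act on the data as given, and the effect of an estimated whitening matrix is not studied here.

## 5. Risk lower bounds

Fix an even density $q$ on $\mathbb R$, supported in $[-d^{-1/2},d^{-1/2}]$, such that $\sqrt q$ is smooth and $q$ equals its maximum $q_0$ on an interval $[-4\tau,4\tau]$. Let $f_0=q^{\otimes d}$.

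Fix an integer $r>2s+2$ and a non-zero function $\Psi\in C_c^\infty(0,1)$, and put $\psi=\Psi^{(r)}$. Let $b$ be a smooth density on $\mathbb R^{d-1}$, supported in the ball of radius $\tau$. With $N$ as in (3.2) and signs $\zeta_k=\pm1$, let
$$\eta(t)=\sum_k\zeta_k\psi(Nt-k),$$
where the sum runs over the integers $k$ with $[k,k+1]\subset[-N\tau,N\tau]$. Let $V$ be the rotation of angle $\vartheta$ in the first two coordinates. Define
$$g(x)=\eta(y^1)\,b(y^2,\dots,y^d)\ \text{ with }y=Vx,\qquad f_{\vartheta,\zeta}=f_0+\varepsilon g,\qquad \varepsilon=c_2N^{-s}, \tag{5.1}$$
where $c_2\in(0,1]$ is a constant. Put $\lambda=\max(\varepsilon,1/N)$.

The oscillation $g$ creates a narrow valley in the contrast, around the matrices that have the same first row as $V$. Proposition 6.2 shows that the valley moves the minimizer and preserves (2.1). More precisely, for a constant $c_1$ and all $\vartheta\in[c_1\lambda/2,c_1\lambda]$, the densities $f_0$ and $f_{\vartheta,\zeta}$ lie in $\mathcal D(s,L_0,\kappa_0)$, and their minimizers are at $\rho$-distance at least
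$$\Delta=c\min(\varepsilon,\varepsilon^2N). \tag{5.2}$$

**Proposition 5.1 (Lower bound for the rotation).** *Over $\mathcal D(s,L_0,\kappa_0)$, the minimax risk for $\rho$ is at least $c\delta_n$, and the minimax regret is at least $c\delta_n^2$.*

**Proof.** Draw the signs uniformly, and draw $\vartheta$ uniformly from a finite set $\Theta\subset[c_1\lambda/2,c_1\lambda]$. Let $\chi^2$ be the chi-square divergence of the resulting law of the sample from $f_0^{\otimes n}$. We have $\int g=0$, and $f_0=q_0^d$ on the support of $g$. With primes denoting an independent draw,
$$1+\chi^2=E\big(1+\varepsilon^2q_0^{-d}\langle g,g'\rangle\big)^n\le E\exp(t\,\zeta^{\top}G\zeta'),\qquad t=n\varepsilon^2q_0^{-d}.$$
Here $G_{kl}$ is the scalar product of the $k$-th unsigned bump of $g$ with the $l$-th unsigned bump of $g'$.

If $\vartheta=\vartheta'$, then $G$ is diagonal, with $O(N)$ entries of size $O(1/N)$. The conditional expectation is at most $\exp(Ct^2/N)$.

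*Case $s\ge1$.* Here $t^2/N\le Cc_2^4$. A single angle and a small $c_2$ give $\chi^2\le1$.

*Case $s<1$.* Here $t^2/N\le Cc_2^4\log n$. Let $\Theta$ be a grid of step $(\log n)^2/N$. Since $N\lambda\asymp N^{1-s}$, it has at least $n^{c_3}$ points for large $n$, where $c_3>0$ depends only on $s$.

Suppose $h=|\vartheta-\vartheta'|>0$. Two slabs of width $1/N$ at angle $h$ meet the unit ball in a common volume $O(1/(N^2h))$. Each slab of $g$ meets $O(Nh)$ slabs of $g'$ there. Hence
$$|G|^2\le \frac{C}{N^2h},\qquad t^2|G|^2\le\frac C{\log n}.$$
Replacing $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase the expectation. It is therefore at most
$$\det(I-t^2G^\top G)^{-1/2}\le\exp(t^2|G|^2)=1+o(1).$$
Thus $\chi^2\le o(1)+n^{Cc_2^4-c_3}\le1$ for small $c_2$.

In both cases the total variation distance is at most $1/2$. Consider the test that decides according to whether $\rho(\tilde W,I)\ge\Delta/2$. Its two error probabilities sum to at least $1/2$. Hence some density in the family gives $\rho(\tilde W,W_f)\ge\Delta/2$ with probability at least $1/4$. For $s\le5/4$ we have $\Delta\asymp\delta_n$.

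For $s>5/4$, compare instead $f_0$ with $f_0(V\cdot)$, where $\vartheta=cn^{-1/2}$. Since $\sqrt{f_0}$ is smooth, their squared Hellinger distance is $O(\vartheta^2)$. Their minimizers are $I$ and $V$, and the same conclusion follows with $\Delta\asymp n^{-1/2}$.

The bound on the regret follows from (2.1). $\square$

All these densities converge uniformly to $f_0$. The lower bound thus holds in every uniform neighbourhood of one smooth density that satisfies the ICA model.

When $s\le1/4$ we have $r_n=\delta_n^2$. The next proposition covers the regret when $s>1/4$.

**Proposition 5.2 (Parametric lower bound for the regret).** *For $L$ large enough, the minimax regret over $\mathcal D(s,L)$ is at least $cn^{-1/2}$.*

**Proof.** Let $f_1$ be a smooth radial density, positive exactly on the open unit ball, with negative radial derivative at radii in $(0,1)$. All its one-dimensional marginals equal one function $v$, with $v'<0$ on $(0,1)$. The contrast $K_{f_1}$ is constant.

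Let $g$ be smooth, of integral zero, and compactly supported in the open ball. Differentiating the contrast gives, uniformly in $W$,
$$K_{f_1+tg}(W)=K_{f_1}+2t\,D(W)+O(t^2),\qquad D(W)=\int g(x)\,\Xi(Wx)\,dx,$$
where $\Xi(y)=f_1(y)-\prod_\ell v(y^\ell)-\sum_\ell h(y^\ell)$ for a smooth function $h$.

The function $\Xi$ is not radial on the ball. If it were, $\partial_1\partial_2\Xi/(y^1y^2)$ would be constant on centred circles in the first coordinate plane. So would $u(y^1)u(y^2)$, where $u(t)=v'(t)/t$ is continuous. On the unit circle this would give $u(2^{-1/2})^2=u(1)u(0)=0$, which is false.

Hence, for some $W$, the function $\Xi-\Xi(W\cdot)$ is not identically zero on the ball. It vanishes at the origin, so it is not constant. We can thus choose $g$ for which $D$ is not constant.

For $f_\pm=f_1\pm tg$ and every $W$,
$$R_{f_+}(W)+R_{f_-}(W)=2t(\max D-\min D)+O(t^2).$$
With $t=cn^{-1/2}$ and $c$ small, the two laws of the sample are within total variation $1/2$. The claim follows. $\square$

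**Proposition 5.3 (Lower bound for other contrasts).** *Theorem 3.2(b) holds.*

**Proof.** After relabelling, there are closed rectangles $\mathcal A_i$ centred at $(a,b_i)$, and numbers $\lambda_1<\lambda_2$, such that $\partial_1^2\Phi$ is continuous on both rectangles, at most $\lambda_1$ on $\mathcal A_1$ and at least $\lambda_2$ on $\mathcal A_2$. The derivative $\partial_1\Phi$ is bounded on them.

*A radial density.* Rescale the density $f_1$ of the previous proof so that its support has radius $5R/6$. The product of its marginals vanishes at $(R,0,\dots,0)$ and equals $cR^{-d}$ at $Rd^{-1/2}(1,\dots,1)$. For small $R$, this product therefore takes the values $b_1$ and $b_2$ at two points $x_1$ and $x_2$ of the sphere of radius $R$.

Add a smooth radial bump of height $a$, equal to $a$ near this sphere. Multiply the inner part by the constant that restores total mass one, and call the result $f_2$. As the width of the bump tends to zero, the change in the marginals tends to zero uniformly. We can therefore fix $f_2$, a small cube $U$ around $x_1$ on which $f_2=a$, and a non-empty open set $\mathcal O_2\subset\mathcal O$, such that
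$$(a,f_2^\star(x))\in\mathcal A_1,\qquad (a,f_2^\star(Wx))\in\mathcal A_2\qquad(x\in U,\ W\in\mathcal O_2).$$
Let $\pi_2>0$ be the Haar measure of $\mathcal O_2$.

*The perturbation.* In this proof $N\asymp n^{2/(4s+d)}$ and $\varepsilon=c_2N^{-s}$. Let
$$g=\sum_k\zeta_k\psi^{\otimes d}(N\cdot-k),\qquad f_\zeta=f_2+\varepsilon g,$$
where the sum runs over the grid cells inside $U$ and the signs are independent and uniform. For $L$ large enough, $f_\zeta\in\mathcal D(s,L)$. The norm $\|g\|_2\asymp1$ does not depend on the signs.

As in the diagonal case of Proposition 5.1, the mixture over $\zeta$ satisfies
$$1+\chi^2\le\exp(Cn^2\varepsilon^4N^{-d})\le\exp(Cc_2^4) \tag{5.3}$$
with respect to $f_2^{\otimes n}$. Choose $c_2$ so that the total variation distance is at most $\pi_2/2$.

*The marginals hardly change.* A hyperplane meets $O(N^{d-1})$ cells, and each contributes $O(N^{1-d})$ to $g_w(t)$. Also, $g_w(t)$ is $O(N)$-Lipschitz in $(w,t)$. By Hoeffding's inequality on a net, with probability tending to one,
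$$\sup_{|w|=1}\|g_w\|_\infty\le CN^{-(d-1)/2}\sqrt{\log N}.$$
The condition on $d$ reads $\gamma(s+(d-1)/2)>2s$. Replacing the marginals of $f_\zeta$ by those of $f_2$ therefore changes the contrast by $o(\varepsilon^2)$. Since $f_2$ is radial, we obtain, uniformly in $W$,
$$K^\Phi_{f_\zeta}(W)=\text{const}+D(W)+o(\varepsilon^2),$$
$$D(W)=\int_U\big[\Phi(a+\varepsilon g(x),f_2^\star(Wx))-\Phi(a,f_2^\star(Wx))\big]dx .$$

*The contrast does change.* For $W\in\mathcal O_2\cup\{I\}$, the variable $D(W)$ is a sum of $O(N^d)$ independent terms of size $O(\varepsilon N^{-d})$. It is $\gamma$-Hölder in $W$. Hoeffding's inequality on a net gives, uniformly on this set and with probability tending to one,
$$|D-ED|\le C\varepsilon N^{-d/2}\sqrt{\log N}=o(\varepsilon^2),$$
because $d>2s$. By symmetry of the signs and Taylor's formula,
$$ED(I)\le\tfrac12\lambda_1\varepsilon^2\|g\|_2^2,\qquad ED(W)\ge\tfrac12\lambda_2\varepsilon^2\|g\|_2^2\quad(W\in\mathcal O_2).$$
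So, outside a set of signs of probability $o(1)$, every $W\in\mathcal O_2$ has regret at least $c\varepsilon^2$ under $f_\zeta$.

*Conclusion.* Draw an independent Haar matrix $O$, and sample from $(f_\zeta)_O$. The regret of $\tilde W$ under this density is the regret of $\tilde WO$ under $f_\zeta$. If the sample came from $f_2$, then $\tilde WO$ would be Haar distributed. The bound (5.3) holds for each fixed $O$, since $f_2$ is radial. Hence $\tilde WO\in\mathcal O_2$ with probability at least $\pi_2/2$. The average regret is at least $(\pi_2/2-o(1))\,c\varepsilon^2\asymp n^{-4s/(4s+d)}$. $\square$

*Remark.* Place this last perturbation on the plateau of $f_0=q^{\otimes d}$. Its coordinate marginals vanish, so $K_f(I)$ moves from $0$ to $\varepsilon^2\|g\|_2^2$, while (5.3) still holds. Thus the *value* of the factorization measure cannot be estimated faster than $n^{-4s/(4s+d)}$ over $\mathcal D(s,L)$, for large $L$.

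## 6. Appendix 1 – Propositions

**Proposition 6.1 (Moments of the terms $Z_{\mathbf j,S}$).** *Let $f\in\mathcal D(s,L)$ and $W\in\mathcal U$. Let $\partial^\alpha$ be a derivative of order $|\alpha|\le2$ in the entries of $W$.*

*(a) For every $\mathbf j$,*
$$|\partial^\alpha Z_{\mathbf j,\emptyset}|\le C\,2^{|\alpha|j_*}\,2^{-s(j_*+|\mathbf j|)}.$$

*(b) There is $c_*>0$ such that, for $\mathbf j\in\mathcal J$, $S\ne\emptyset$ and $2\le p\le\log n$,*
$$\|\partial^\alpha Z_{\mathbf j,S}\|_{(p)}\le C\,2^{|\alpha|j_*}\big(\sigma+e_nn^{-c_*}\big),$$
*where $C$ does not depend on $p$ and*
$$\sigma=\begin{cases}\sqrt{p/n}\;2^{-s|\mathbf j|}&\text{if }|S|=1,\\ n^{-1}\sqrt{p(N_\ell+p)}\;2^{-s(|\mathbf j|-j^\ell)}&\text{if }|S|=2\text{ and }\ell=\max S,\\ 0&\text{if }|S|\ge3.\end{cases}$$

**Proof.** The derivative $\partial^\alpha H_{\mathbf j}$ is a sum of boundedly many functions of the form
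$$a_0(x_0)\prod_{\ell\in\Lambda}a_\ell(x_\ell)\,\theta_\ell\big(w_\ell\cdot(x_0-x_\ell)\big),$$
with coefficients $O(2^{|\alpha|j_*})$. Here the $a_\ell$ are monomials of degree at most two, and $\theta_\ell=N_\ell^{-i}k_{j^\ell}^{(i)}$ for some $i\le2$. We have $\|\theta_\ell\|_1\le C$ and $\|\theta_\ell\|_\infty\le CN_\ell$. When $j^\ell\ge1$, the spectrum of $\theta_\ell$ lies in $|t|\ge N_\ell/2$.

It suffices to bound the integral $Y$ of one such function. Let $F$ be the density in Lemma 7.1 associated with $a_0$ and $\Lambda$. For $\ell\in\Lambda$ put
$$\xi_\ell(t)=\int a_\ell(x)\,\theta_\ell(t-w_\ell\cdot x)\,\mu_\ell(dx),$$
where $\mu_\ell=P_\ell-P$ if $\ell\in S$, and $\mu_\ell=P$ otherwise. These functions are independent. For $\ell\notin S$, Lemma 7.1 gives
$$\|\xi_\ell\|_2\le CN_\ell^{-s},\qquad\|\xi_\ell\|_\infty\le C. \tag{6.1}$$

(a) Here $Y=\langle F,\otimes_\ell\xi_\ell\rangle$. If $j_*\geq1$, the tensor product has spectrum in $|t|\ge2^{j_*-1}$. Plancherel's formula gives $|Y|\le C2^{-sj_*}\prod\|\xi_\ell\|_2$, and (6.1) concludes.

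(b) Let $\ell\in S\cap\Lambda$. The random function $a_\ell(X)\theta_\ell(\cdot-w_\ell\cdot X)$ has $L_2$ norm $O(\sqrt{N_\ell})$. Its scalar product with any unit vector of $L_2$ has second moment $O(1)$, by Young's inequality and the boundedness of $f_{w_\ell}$. At a fixed point it is $O(N_\ell)$, with second moment $O(N_\ell)$. Lemma 7.3, applied in $L_2$ and in $\mathbb R$, yields
$$\big\|\,\|\xi_\ell\|_2\big\|_{(p)}\le C\sqrt{\frac{N_\ell+p}n},\qquad \sup_t\|\xi_\ell(t)\|_{(\log n)}\le C\Big(1\vee\frac{N_\ell}n\Big)\log n. \tag{6.2}$$

Let $o=\min S$ and $S'=S\setminus\{o\}$. Then $Y=(P_o-P)h$ for a random function $h$ that is independent of block $o$. Apply Lemma 7.3 conditionally on $h$. Bound the maximum in that lemma through the moment of order $\log n$, using $m^{1/\log n}\le e$. With $X$ independent of $h$, this gives
$$\|Y\|_{(p)}\le C\sqrt{\frac pn}\,\big\|\,\|h\|_{L_2(P)}\big\|_{(p)}+\frac{Cp}n\|h(X)\|_{(\log n)}. \tag{6.3}$$

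- If $o=0$, then $h(x)=a_0(x)\prod_\ell\xi_\ell(w_\ell\cdot x)$. The vector $(w_\ell\cdot X)_{\ell\in\Lambda}$ has a bounded density, so $\|h\|_{L_2(P)}\le C\prod\|\xi_\ell\|_2$. By independence, $\|h(X)\|_{(\log n)}\le\prod_\ell\sup_t\|\xi_\ell(t)\|_{(\log n)}$.

- If $o\ne0$, then $h(x)=a_o(x)G(w_o\cdot x)$, where
$$G(t)=\int F(y)\,\theta_o(y^o-t)\prod_{\ell\ne o}\xi_\ell(y^\ell)\,dy.$$
Cauchy–Schwarz and Plancherel give $\|G\|_2\le CN_o^{-s}\prod_{\ell\ne o}\|\xi_\ell\|_2$. Since $F$ is bounded and compactly supported, also $\|G\|_\infty\le C\prod_{\ell\ne o}\|\xi_\ell\|_2$.

Lemma 7.2(a) implies $\prod_\ell(1\vee N_\ell/n)\le1\vee N/n$. In both cases, (6.1)–(6.3) therefore give
$$\|Y\|_{(p)}\le C\sqrt{\frac pn}\prod_{\ell\in S'}\sqrt{\frac{N_\ell+p}n}\prod_{\ell\in\Lambda\setminus S'}N_\ell^{-s}+C\,\frac{\log^{d+1}n}{n}\Big(1+\frac Nn\Big).$$
The second term equals $Ce_n(N^{-1/2}+\sqrt N/n)\log^{d+1}n$. It is $O(e_nn^{-c_*})$ for some $c_*>0$, because $n^c\le N\le n^{2-c}$.

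The first term is $C\sigma$ when $|S|\le2$. When $|S|\ge3$, Lemma 7.2(a) bounds it by $Ce_nn^{-1/22}\log^{d+1}n$, and we decrease $c_*$ if necessary. $\square$

**Proposition 6.2 (Minimizer under a ridge perturbation).** *There are constants $c,c_1,\kappa_0,L_0>0$, depending only on $d$ and $s$, with the following properties. First, $f_0\in\mathcal D(s,L_0,\kappa_0)$, with minimizer $I$. Second, fix $c_2\in(0,1]$ and let $n$ be large. For all signs and all $\vartheta\in[c_1\lambda/2,c_1\lambda]$, the density $f=f_{\vartheta,\zeta}$ of (5.1) belongs to $\mathcal D(s,L_0,\kappa_0)$, and*
$$\rho(W_f,I)\ge c\min(\varepsilon,\varepsilon^2N).$$

**Proof.** The function $g$ has integral zero and is supported in the ball of radius $2\tau$, where $f_0=q_0^d$. Its derivatives of order $k$ are $O(N^k)$, so $\|g\|_{s2\infty}\le CN^s$. Hence $f\in\mathcal D(s,L_0)$ for large $n$.

*Step 1: the unperturbed contrast.* The function $K_0=K_{f_0}$ is smooth. An orthogonal transform of independent, non-Gaussian, non-degenerate variables has independent coordinates only if it is a signed permutation (Comon, 1994, Theorem 11). So $K_0$ vanishes exactly at the signed permutations.

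Let $B\ne0$ be skew-symmetric. The derivative of $(f_0)_{\exp(tB)}$ at $t=0$ is $-By\cdot\nabla f_0(y)$. Its coordinate marginals vanish, because $\int q'=\int tq(t)\,dt=0$. Hence
$$K_0(\exp tB)=t^2\,\|By\cdot\nabla f_0\|_2^2+O(t^3).$$
The coefficient is positive. Otherwise $f_0$ would be invariant under every $\exp(tB)$, and $K_0$ would have infinitely many zeros. Thus the Hessian of $K_0$ at $I$ is positive definite, and (2.1) holds for $f_0$ by compactness.

*Step 2: coordinates.* Near $I$, the map $U\mapsto z=(U_{12},\dots,U_{1d})/U_{11}$ is a submersion on $\mathcal O$. Complete it to a smooth chart $u=(z,z')$ centred at $I$, and write $W=U(u)V$ for $|u|\le u_0$.

If $u_0$ is a small constant and $n$ is large, then $cI\preceq\nabla^2K_0\preceq CI$ on this ball. The coordinate $u_I=(z_I,z_I')$ of the matrix $W=I$ satisfies
$$\nabla K_0(u_I)=0,\qquad |u_I|\le C\vartheta,\qquad |z_I|=\tan\vartheta\ge\vartheta .$$

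*Step 3: expansion of $K_f$.* Write $q_\ell=(f_0)_{w_\ell}$, $g_\ell=g_{w_\ell}$ and $m_\ell=q_0/W_{\ell\ell}$. The density $q_\ell$ is an average of small translates of $q(\cdot/W_{\ell\ell})/W_{\ell\ell}$. So $q_\ell\le m_\ell$ everywhere, with equality on $[-2\tau,2\tau]$ when $u_0$ is small. In particular,
$$\|q_\ell\|_2^2\le m_\ell,\qquad \langle q_\ell,g_\ell\rangle=0,\qquad \int g(x)\prod_\ell q_\ell(w_\ell\cdot x)\,dx=0 .$$
The marginals of $g$ are given by
$$\mathcal Fg_\ell(t)=\mathcal F\eta(tU_{\ell1})\;\mathcal Fb(tU_{\ell2},\dots,tU_{\ell d}). \tag{6.4}$$

The function $\eta$ is $N^{-r}$ times the $r$-th derivative of a bounded function supported in $[-\tau,\tau]$. Hence $\mathcal F\eta(\omega)$ and its first two derivatives are $O(N^{-r}(1+|\omega|)^r)$. For $\ell\ge2$ we have $U_{\ell\ell}\ge1/2$, and $\mathcal Fb$ is a Schwartz function. By Fourier inversion, $g_\ell(t)$ and its derivatives of order at most two in $(t,u)$ are then $O(N^{-r})$. Those of $g_1$ are $O(N^2)$.

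Insert $f=f_0+\varepsilon g$ and $f_{w_\ell}=q_\ell+\varepsilon g_\ell$ in (3.1). The terms containing some $g_\ell$ with $\ell\ge2$ are $O(N^{2-r})$ in the $C^2$ norm in $u$. The only other non-zero term linear in $\varepsilon$ is a multiple of
$$\int f_0(x)\,g_1(w_1\cdot x)\prod_{\ell\ge2}q_\ell(w_\ell\cdot x)\,dx=\int g(x)\,h(w_1\cdot x,W)\,dx,$$
where $h$ is smooth and depends only on $f_0$. After $r$ integrations by parts, this is $O(N^{-r})$ in $C^2$. What remains is
$$K_f=K_0+\varepsilon^2\|g\|_2^2-\varepsilon^2\Big(2\prod_{\ell\ge2}m_\ell-\prod_{\ell\ge2}\|q_\ell\|_2^2\Big)\|g_1\|_2^2+O_{C^2}(N^{2-r}).$$
By (6.4), $\|g_1\|_2^2=(\|\eta\|_2^2-\Gamma(z))/U_{11}$, where
$$\Gamma(z)=\frac1{2\pi}\int|\mathcal F\eta(\omega)|^2\big(1-|\mathcal Fb(\omega z)|^2\big)\,d\omega .$$
Since $N^{2-r}=o(\varepsilon^2)$, we arrive at
$$K_f(u)=H(u)+\varepsilon^2A(u)\,\Gamma(z). \tag{6.5}$$
Here $A\ge c$, $\|A\|_{C^2}\le C$ and $\|H-K_0\|_{C^2}\le C\varepsilon^2$. Consequently
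$$\nabla^2H\succeq cI,\qquad|\nabla H(u)|\le C(|u-u_I|+\varepsilon^2). \tag{6.6}$$

*Step 4: the shape of $\Gamma$.* The bumps of $\eta$ have disjoint supports. Whatever the signs,
$$\int\omega^{2k}|\mathcal F\eta(\omega)|^2d\omega\asymp N^{2k}\qquad(k=-1,0,1,2).$$
The cases $k=-1$ and $k=0$ show that at least half of the mass of $|\mathcal F\eta|^2$ lies in $|\omega|\ge cN$.

The function $\varphi=1-|\mathcal Fb|^2$ is even and vanishes at $0$. It has bounded derivatives and a positive definite Hessian at $0$. It is positive elsewhere and tends to $1$ at infinity. Therefore
$$\varphi(z)\asymp\min(1,|z|^2),\qquad (c-C|z|^2)I\preceq\nabla^2\varphi(z)\preceq CI .$$
Integrating, we find a constant $c_0>0$ such that
$$\begin{gathered}0\le\Gamma(z)\le CN^2|z|^2,\qquad|\nabla\Gamma(z)|\le CN^2|z|,\\ \nabla^2\Gamma(z)\succeq cN^2I\ \text{ if }|z|\le c_0/N,\qquad\Gamma(z)\ge c\ \text{ if }|z|\ge c_0/N.\end{gathered}\tag{6.7}$$

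*Step 5: quadratic growth.* Let $\Sigma$ be the convex set $\{|u|\le u_0,\ |z|\le c_0/N\}$. On $\Sigma$, for a vector $v$ with first block $v_z$,
$$v^\top\nabla^2(A\Gamma)\,v\ge cN^2|v_z|^2-CN|v_z||v|-C|v|^2\ge-C|v|^2 .$$
By (6.5) and (6.6), $\nabla^2K_f\succeq cI$ on $\Sigma$ for large $n$.

On the whole ball $|u|\le u_0$, the same two relations give
$$K_f(u)-K_f(0)\ge c|u|^2+c\varepsilon^2\Gamma(z)-C(\vartheta+\varepsilon^2)^2. \tag{6.8}$$
If $u$ is not interior to $\Sigma$, then $|u|^2+\varepsilon^2\Gamma(z)\ge c\lambda^2$ by (6.7). Recall that $\vartheta\le c_1\lambda$ and $\varepsilon^2=o(\lambda)$. For small $c_1$, such a point therefore satisfies
$$K_f(u)-K_f(0)\ge c(|u|^2+\lambda^2). \tag{6.9}$$

So the minimizer $u_\star=(z_\star,z'_\star)$ of $K_f$ on the ball is interior to $\Sigma$, and $|u_\star|\le C\lambda$ by (6.8). The inequality
$$K_f(u)-K_f(u_\star)\ge c|u-u_\star|^2$$
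holds on $\Sigma$ by strong convexity, and on the rest of the ball by (6.9).

Outside the chart and its images under signed permutations, we have $K_0\ge c$. On the other hand, $K_0(I)=0$ and $\|K_f-K_0\|_\infty\le C\varepsilon$. Hence (2.1) holds on all of $\mathcal O$, with $W_f=U(u_\star)V$ and a fixed $\kappa_0$.

*Step 6: the displacement.* Let $D=|u_\star-u_I|$, so that $D\asymp\rho(W_f,I)$. Suppose $D<\vartheta/2$. Then $|z_\star|\ge\vartheta/2$.

The derivative of (6.5) at $u_\star$ in the direction $(z_\star,0)$ is zero. By (6.7), the derivative of $A\Gamma$ in that direction is at least $cN^2|z_\star|^2-CN^2|z_\star|^3$. The second term is negligible, since $|z_\star|\le c_0/N$. With (6.6) this gives
$$c\,\varepsilon^2N^2\vartheta\le C(D+\varepsilon^2).$$
Since $N^2\vartheta\ge c_1N/2\to\infty$, it follows that $D\ge c\,\varepsilon^2N^2\vartheta$. In every case,
$$D\ge c\min(1,\varepsilon^2N^2)\,\lambda=c\min(\varepsilon,\varepsilon^2N).\qquad\square$$

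## 7. Appendix 2 – Lemmas

**Lemma 7.1 (Weighted marginals).** *Let $f\in\mathcal D(s,L)$, $W\in\mathcal U$ and $\Lambda\ne\emptyset$, and let $a$ be a monomial of degree at most two. The image of $af\,dx$ under $x\mapsto(w_\ell\cdot x)_{\ell\in\Lambda}$ has a density $F$ supported in the ball of radius $2$, and $\|F\|_\infty+\|F\|_{s2\infty}\le C$.*

**Proof.** Multiplication by a smooth compactly supported function is bounded on $B_{s2\infty}$ (Triebel, 1992). So is the change of variables by $W$, whose singular values lie in $[1/2,3/2]$.

It remains to integrate out some coordinates over a bounded set. This operation commutes with finite differences in the other coordinates. It is bounded on $L_\infty$, and on $L_2$ by Cauchy–Schwarz. The description of the norm by differences concludes. $\square$

**Lemma 7.2 (The set of levels).**

*(a) If $\mathbf j\in\mathcal J$ and $S'\subset\Lambda$ has $k\ge1$ elements, then*
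$$\prod_{\ell\in S'}\frac{N_\ell}n\le\frac Nn\,n^{-(k-1)/11}.$$

*(b) If $i\in\{0,1\}$ and $i<2s$, then*
$$\sum_{\mathbf j\notin\mathcal J}2^{ij_*-s(j_*+|\mathbf j|)}\le CN^{i-2s}.$$

**Proof.** (a) Let $t=\sum_{\ell\in S'}j^\ell$. Since $j_*\ge t/k$ and $|\mathbf j|\ge t$,
$$t\le\frac{8kJ}{5+3k}\le J+\frac5{11}(k-1)J .$$
Now use $2^J\le n^2$.

(b) Let $t=|\mathbf j|-j_*$. The condition $\mathbf j\notin\mathcal J$ means $j_*>J-3t/8$. At most $C(t+1)^d$ indices share given values of $j_*$ and $t$. The sum is thus at most
$$C\sum_{t\ge0}(t+1)^d\,2^{-st}\,2^{-(2s-i)(J-3t/8)}\le CN^{i-2s}\sum_{t\ge0}(t+1)^d2^{-st/4}.\qquad\square$$

**Lemma 7.3 (Moment inequality).** *Let $Y_1,\dots,Y_m$ be independent centred random elements of a separable Hilbert space with norm $|\cdot|$. Let $v^2=\sup_{|h|\le1}\sum_iE\langle h,Y_i\rangle^2$. For $p\ge2$ and a universal constant $C$,*
$$\Big\|\,\big|\textstyle\sum_iY_i\big|\,\Big\|_{(p)}\le C\Big(E\big|\textstyle\sum_iY_i\big|+\sqrt p\,v+p\,\big\|\max_i|Y_i|\,\big\|_{(p)}\Big).$$

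**Proof.** This is the moment form of Talagrand's inequality (Giné, Latała and Zinn, 2000, Proposition 3.1), applied to a countable dense subset of the unit ball. $\square$

**Lemma 7.4 (Suprema of a smooth process).** *Let $Z$ be a random $C^2$ function on $\mathcal U$, and let $M\ge1$ and $p\ge2d^2$. Suppose that $\|\partial^\alpha Z(W)\|_{(p)}\le\sigma M^{|\alpha|}$ for all $W\in\mathcal U$ and $|\alpha|\le2$.*

*(a) With $C$ depending only on $d$,*
$$\big\|\sup\nolimits_{\mathcal O}|Z|\,\big\|_{(p)}\le C\sigma M^{d^2/p}.$$

*(b) If $0<\beta\le1$ and $p\ge2d^2/\beta$, then, with $C$ depending only on $d$ and $\beta$,*
$$\big\|[Z]\big\|_{(p)}\le C\sigma\,\delta_n^{-1}\min\{M\delta_n,(M\delta_n)^\beta\}.$$

**Proof.** Let $\mathcal B$ be a ball of $\mathbb R^{d\times d}$ with radius $h=1/(4M)$ and centre in $\mathcal O$. Morrey's inequality with exponent $2d^2$, followed by Jensen's inequality, gives
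$$\sup_{\mathcal B}|Z|\le C\Big(\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}(|Z|+h|\nabla Z|)^p\Big)^{1/p}.$$
The same holds for the first derivatives of $Z$. Hence
$$\big\|\sup\nolimits_{\mathcal B}|Z|\,\big\|_{(p)}\le C\sigma,\qquad\big\|\sup\nolimits_{\mathcal B}|\nabla Z|\,\big\|_{(p)}\le C\sigma M .$$
The points of $\mathcal O$ within distance $2^kh$ of $W_0$ are covered by $C2^{kd^2}$ such balls. The supremum of $|Z|$ over these points therefore has norm at most $C\sigma2^{kd^2/p}$. Taking $2^k\asymp M$ proves (a).

For (b), use the bound on the gradient when $|W-W_0|\le h$, and the bound on $|Z|$ over the dyadic shells beyond. This gives
$$\Big\|\sup_{W\ne W_0}\frac{|Z(W)-Z(W_0)|}{|W-W_0|^\beta}\Big\|_{(p)}\le C\sigma Mh^{1-\beta}+C\sigma\sum_{k\ge1}2^{kd^2/p}(2^kh)^{-\beta}\le C\sigma M^\beta .$$
Since $x^\beta\delta_n^{1-\beta}\le x+\delta_n$, we obtain $\|[Z]\|_{(p)}\le C\sigma\delta_n^{-1}(M\delta_n)^\beta$. The same argument applies with exponent $1$ in place of $\beta$. $\square$
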